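# Two-copy bounds on the forward classical capacity of bipartite quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the forward classical capacity of a finite-dimensional bipartite quantum channel by analyzing two copies of a protocol whose environments have been exchanged. The bound allows free classical feedback but no prior entanglement. It is a strong converse rate, is approached by semi-definite programs, and never exceeds the $\widehat\Upsilon$ bound of Ding *et al.* It determines the feedback-assisted classical capacity, with an exponential strong converse, of all qubit Pauli channels obeying an explicit bias condition. These form a set of positive volume that comes arbitrarily close to the identity channel. Whenever such a channel is not entanglement breaking, both $\widehat\Upsilon$ and Wilde's entanglement-of-formation bound are strictly loose. The method also solves a family of partially dephased channels in every dimension, including any fixed nonzero dephasing combined with sufficiently weak amplitude damping. For the qubit depolarizing channel we improve both earlier bounds at low noise, but we do not determine the capacity.

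## I. Introduction

A basic question in quantum Shannon theory is how much a free resource can add to the capacity of a noisy channel. Feedback from the receiver adds nothing for a classical channel [1]. For a quantum channel, the parties can use some transmissions to create entanglement, purify it with the help of feedback, and spend it later. For certain channels the gain is large [2].

Few feedback-assisted classical capacities are known exactly. Feedback does not help for entanglement-breaking channels [3], [4], or for erasure and pure-loss channels [5]. Ding, Khatri, Quek, Shor, Wang, and Wilde [6] treated the general problem through bipartite channels, in which each party has an input and an output. Building on [7]–[9], they proved that a quantity $\widehat\Upsilon$ is a strong converse rate for forward communication over a bipartite channel, and for a point-to-point channel with classical feedback [6, Theorems 21 and 23].

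More recently, Wilde [10] bounded the feedback-assisted capacity by a quantity $U_F$ built from the entanglement of formation, which had appeared in work of Winter and Yang [11]. This bound settles flagged mixtures of noiseless and entanglement-breaking channels and improves the depolarizing bound of [6]. As we verify below, neither bound is tight for a qubit Pauli channel that is not entanglement breaking and has capacity below one bit.

In this paper, we define a strong converse rate $\widehat\Xi$ that satisfies $\widehat\Xi\le\widehat\Upsilon$ for every finite-dimensional bipartite channel (Proposition 6 and Theorem 8). We then use the method to obtain exact capacities. For a qubit Pauli channel with error probabilities $q_I,q_X,q_Y,q_Z$, put $v=q_X+q_Y$. If $0<v<1$ and

$$
\left(\frac{q_I-q_Z}{1-v}\right)^2+\left(\frac{q_X-q_Y}{v}\right)^2+2\sqrt{v(1-v)}\le1, \tag{1}
$$

then the capacity is $1-h_2(v)$ with or without feedback, and the strong converse holds (Theorem 9). Theorem 12 gives a similar result for classical channels that retain part of the coherence of their input, under explicit conditions on that coherence.

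The idea is to bound the square of a success probability, which is a linear function of two copies of the protocol. Because the feedback is classical, the symbol sent by one copy of Bob can be handed to both copies of Alice. Two-copy bounds therefore survive feedback.

The two-sided operator inequalities that we use come from [7]. The organization around a submultiplicative measure and the geometric Rényi divergence is that of [6], [9]. Without feedback, several copies of a channel and partial transposition have been used to bound output norms [12], [13]. Passing to a tilted channel is a standard step in strong converse proofs [14], and complex interpolation was applied to quantum Rényi divergences in [15].

Section II fixes notation. Section III defines the measures and proves their properties. Section IV proves the capacity bound, Section V treats examples, and Section VI concludes.

## II. Notation

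All systems are finite dimensional, logarithms are to base two, and $h_2$ is the binary entropy. We write $|\Gamma\rangle=\sum_i|ii\rangle$ and $\Gamma=|\Gamma\rangle\langle\Gamma|$. The swap operator is $F$, and $T$ denotes transposition, so that $T_2(F)=\Gamma$. Choi operators are unnormalized. For a completely positive (CP) map, $\|\mathcal M\|=\|\mathcal M^\dagger(I)\|_\infty$.

For vectors $x,y$, put $[x]=|x\rangle\langle x|$ and $[x,y]=|x\rangle\langle y|+|y\rangle\langle x|$. For every $r>0$,

$$
\pm[x,y]\le r[x]+r^{-1}[y]. \tag{2}
$$

Let $\mathcal N$ be a channel whose Choi operator is supported within that of a CP map $\mathcal M$. Simultaneous diagonalization by congruence gives linearly independent operators $K_i$ and numbers $r_i\ge0$ with

$$
\mathcal M=\sum_iK_i(\cdot)K_i^\dagger,\qquad \mathcal N=\sum_ir_iK_i(\cdot)K_i^\dagger. \tag{3}
$$

For any such representation and $\alpha\in(1,2]$, the closed formula of [9] for the geometric Rényi channel divergence reads

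$$
\widehat D_\alpha(\mathcal N\|\mathcal M)=\frac1{\alpha-1}\log\Big\|\sum_ir_i^\alpha K_i^\dagger K_i\Big\|_\infty. \tag{4}
$$

Its limit as $\alpha\downarrow1$ is the Belavkin–Staszewski channel divergence $\widehat D(\mathcal N\|\mathcal M)$ [6, Appendix B]. By (4), this is the largest eigenvalue of $\sum_i(r_i\log r_i)K_i^\dagger K_i$. Both divergences are infinite if the support condition fails.

For a CP map $\mathcal M_{AB\to A'B'}$, the measure $\beta(\mathcal M)$ of [6] is the infimum of $\|\mathcal S\|$ over Hermiticity-preserving maps $\mathcal V,\mathcal S$ such that:

- $T_{B'}\circ(\mathcal V\pm\mathcal M)\circ T_B$ and $\mathcal S\pm\mathcal V$ are CP;
- $\operatorname{Tr}_{A'}\circ\mathcal S=\mathcal T\circ\operatorname{Tr}_A$ for some map $\mathcal T_{B\to B'}$.

Finally, $\widehat\Upsilon(\mathcal N)=\inf\{\widehat D(\mathcal N\|\mathcal M):\beta(\mathcal M)\le1\}$.

## III. Two-copy measures of forward classical communication

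### A. Basic measure

Let $\mathcal M_{AB\to A'B'}$ be a CP map with Kraus operators $K_k$ and Choi operator $J$. We label two copies of its systems by $1$ and $2$. Its *exchange map* is

$$
\mathcal M^{\rm ex}(X)=\sum_{k,l}(K_k\otimes K_l)\,X\,(K_l\otimes K_k)^\dagger.
$$

The Choi operator of $\mathcal M^{\rm ex}$ is $(J\otimes J)F=J_1FJ_1$, where $F$ swaps the two copies. Thus $\mathcal M^{\rm ex}$ preserves Hermiticity and is independent of the Kraus representation. The operation $\mathcal M\mapsto\mathcal M^{\rm ex}$ respects compositions and tensor products. Transposing the whole second copy gives

$$
T_2(J_1FJ_1)=[\,J_1|\Gamma\rangle\,]\ge0. \tag{5}
$$

For Hermiticity-preserving maps on two copies, write $\mathcal X\preceq_j\mathcal Y$ if the Choi operators of both maps $\mathcal Y\pm\mathcal X$ are positive semi-definite after transposing

- no system, for $j=0$;
- the systems $A_2A_2'$, for $j=1$;
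- the systems $A_2A_2'B_2B_2'$, for $j=2$.

Inequality (5) says that $\mathcal M^{\rm ex}\preceq_2\mathcal M^{\rm ex}$. By (2), any family of operators $L_{kl}$ satisfies

$$
\sum_{k,l}L_{kl}(\cdot)L_{lk}^\dagger\ \preceq_0\ \sum_{k,l}L_{kl}(\cdot)L_{kl}^\dagger. \tag{6}
$$

In particular, $\mathcal M^{\rm ex}\preceq_0\mathcal M\otimes\mathcal M$.

A *pattern* is a finite binary sequence $s=(s_1,\dots,s_r)$ with $s_r=0$.

**Definition 1.** The quantity $\gamma_s(\mathcal M)$ is the infimum of $\|\mathcal T\|$ over Hermiticity-preserving maps $\mathcal X_0,\dots,\mathcal X_r$ and CP maps $\mathcal T_{B_2\to B_2'}$ such that

$$
\mathcal M^{\rm ex}\preceq_2\mathcal X_0\preceq_{s_1}\mathcal X_1\preceq_{s_2}\cdots\preceq_{s_r}\mathcal X_r \tag{7}
$$

and

$$
\mathcal T\circ\operatorname{Tr}_{A_1B_1A_2}-\operatorname{Tr}_{A_1'B_1'A_2'}\circ\mathcal X_r\quad\text{is CP}. \tag{8}
$$

Since $s_r=0$, the map $\mathcal X_r$ is CP. Condition (8) bounds the output of the second Bob by a map that acts on his input alone. Note also that $\gamma_s(c\mathcal M)=c^2\gamma_s(\mathcal M)$ for $c>0$.

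The pattern $(0,1,0)$ will guarantee that the resulting bound is never worse than $\widehat\Upsilon$. All the new evaluations use the pattern $(1,0)$.

### B. Properties of the basic measure

Fix a pattern $s$.

**Proposition 2 (Submultiplicativity).** For bipartite CP maps,

$$
\gamma_s(\mathcal M'\circ\mathcal M)\le\gamma_s(\mathcal M')\gamma_s(\mathcal M),\qquad
\gamma_s(\mathcal M'\otimes\mathcal M)\le\gamma_s(\mathcal M')\gamma_s(\mathcal M).
$$

*Proof.* We have

$$
\mathcal Y'\mathcal Y\pm\mathcal X'\mathcal X=\tfrac12\big[(\mathcal Y'+\mathcal X')(\mathcal Y\pm\mathcal X)+(\mathcal Y'-\mathcal X')(\mathcal Y\mp\mathcal X)\big].
$$

Hence $\preceq_0$ is preserved under composition. The same follows for $\preceq_1$ and $\preceq_2$, because conjugating maps by a partial transposition respects composition. Composing two chains (7) term by term therefore gives a chain for $\mathcal M'\circ\mathcal M$.

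Abbreviate the partial traces in (8) by $\operatorname{Tr}$. In the CP order,

$$
\operatorname{Tr}\circ\mathcal X_r'\circ\mathcal X_r\le\mathcal T'\circ\operatorname{Tr}\circ\mathcal X_r\le\mathcal T'\circ\mathcal T\circ\operatorname{Tr}.
$$

Moreover, $\|\mathcal T'\circ\mathcal T\|\le\|\mathcal T'\|\|\mathcal T\|$. The same argument applies to tensor products. ∎

**Proposition 3 (Local channels and classical feedback).** Let $\mathcal L$ be a local channel of Alice, a local channel of Bob, or the classical feedback channel $\overline\Delta_{B\to A'}(X)=\sum_k\langle k|X|k\rangle\,[k]$. Then $\gamma_s(\mathcal L)\le1$.

*Proof.* In each case take $\mathcal X_0=\mathcal L^{\rm ex}$.

For a channel of Bob, $\preceq_1$ coincides with $\preceq_0$. Take $\mathcal X_j=\mathcal L\otimes\mathcal L$ for $j\ge1$, and $\mathcal T=\mathcal L$.

For a channel of Alice, $\preceq_1$ coincides with $\preceq_2$. Let $j_0$ be the first index with $s_{j_0}=0$. Take $\mathcal X_j=\mathcal L^{\rm ex}$ for $j<j_0$ and $\mathcal X_j=\mathcal L\otimes\mathcal L$ for $j\ge j_0$. The chain holds by (5) and (6), and because $T\circ\mathcal L\circ T$ is CP. Take $\mathcal T=1$.

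For feedback with $s_1=0$, take $\mathcal X_j=\overline\Delta\otimes\overline\Delta$ for $j\ge1$. Its Choi operator is diagonal, so partial transposition leaves it unchanged.

For feedback with $s_1=1$, the Choi operator of $\overline\Delta^{\rm ex}$ is

$$
\sum_{k,l}|kl\rangle\langle lk|_{B_1B_2}\otimes|kl\rangle\langle lk|_{A_1'A_2'}.
$$

Transposing $A_2'$ turns it into $\sum_{k,l}|e_{kl}\rangle\langle e_{lk}|$, where $e_{kl}=|kl\rangle_{B_1B_2}|kk\rangle_{A_1'A_2'}$. By (2), this operator and its negative are at most $\sum_{k,l}[e_{kl}]$. The latter is the diagonal Choi operator of the channel that measures both Bobs and sends the *first* outcome to both Alices. Take every $\mathcal X_j$ with $j\ge1$ to be this channel.

In both feedback cases, (8) holds with $\mathcal T=\operatorname{Tr}_{B_2}$. ∎

**Proposition 4 (Bound on decoding probabilities).** Let $\mathcal C_{A\to B'}$ be a CP map between systems of dimension $M$, and put $p_m=\langle m|\mathcal C([m])|m\rangle$. Then

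$$
\sum_mp_m^2\le\gamma_s(\mathcal C).
$$

*Proof.* Let $\ell_m(\mathcal X)=\langle mm|\mathcal X([mm])|mm\rangle$. This is a diagonal entry of the Choi operator of $\mathcal X$, so it is unaffected by partial transposition. Thus $\mathcal X\preceq_j\mathcal Y$ implies $|\ell_m(\mathcal X)|\le\ell_m(\mathcal Y)$.

The Kraus formula gives $\ell_m(\mathcal C^{\rm ex})=p_m^2$. Since Bob has no input, $\mathcal T$ is a positive semi-definite operator with trace $\|\mathcal T\|$. By (7) and (8),

$$
p_m^2\le\ell_m(\mathcal X_r)\le\langle m|\mathcal T|m\rangle.
$$

Now sum over $m$. ∎

### C. Related measures

**Definition 5.** For a bipartite channel $\mathcal N$ and $\alpha\in(1,2]$, set

$$
\widehat\Xi_{s,\alpha}(\mathcal N)=\inf_{\gamma_s(\mathcal M)\le1}2\widehat D_\alpha(\mathcal N\|\mathcal M),\qquad
\widehat\Xi(\mathcal N)=\inf_s\ \inf_{\gamma_s(\mathcal M)\le1}2\widehat D(\mathcal N\|\mathcal M).
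$$

Rescaling $\mathcal M$ shows that

$$
\gamma_s(\mathcal M)\le g\quad\Longrightarrow\quad\widehat\Xi(\mathcal N)\le2\widehat D(\mathcal N\|\mathcal M)+\log g. \tag{9}
$$

By (5) and a Schur complement, the first relation in (7) is a linear matrix inequality in the Choi operators of $\mathcal M$ and $\mathcal X_0$ jointly. The other constraints are also semi-definite. For $\alpha=1+2^{-\ell}$, the representation of $\widehat D_\alpha$ in [9] therefore makes $\widehat\Xi_{s,\alpha}$ computable by a semi-definite program. The infimum of these values over $s$ and $\ell$ is $\widehat\Xi$.

**Proposition 6 (Comparison with $\widehat\Upsilon$).** Every bipartite channel satisfies $\widehat\Xi(\mathcal N)\le\widehat\Upsilon(\mathcal N)$.

*Proof.* Suppose that $\beta(\mathcal M)\le1$ and $\widehat D(\mathcal N\|\mathcal M)<\infty$. Using (3), define

$$
\mathcal G=\sum_i\sqrt{r_i}\,K_i(\cdot)K_i^\dagger.
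$$

Then $2\widehat D(\mathcal N\|\mathcal G)=\widehat D(\mathcal N\|\mathcal M)$. Applying (6) with $L_{kl}=\sqrt{r_k}\,K_k\otimes K_l$ gives $\mathcal G^{\rm ex}\preceq_0\mathcal N\otimes\mathcal M$.

Let $\mathcal V,\mathcal S,\mathcal T$ be feasible for $\beta(\mathcal M)$. Full transposition preserves positivity, so the constraint on $\mathcal V$ also holds with Alice's systems transposed instead of Bob's. Hence

$$
\mathcal G^{\rm ex}\preceq_2\mathcal G^{\rm ex}\preceq_0\mathcal N\otimes\mathcal M\preceq_1\mathcal N\otimes\mathcal V\preceq_0\mathcal N\otimes\mathcal S.
$$

Condition (8) holds with $\mathcal T$, and $\|\mathcal T\|=\|\mathcal S\|$. Thus $\gamma_{(0,1,0)}(\mathcal G)\le\beta(\mathcal M)\le1$. ∎

### D. Point-to-point channels

From now on, $\gamma$ means $\gamma_{(1,0)}$.

**Proposition 7.** Let $\mathcal M_{A\to B'}$ be a CP map with Choi operator $J$, and let $\tau_{B'}$ be a positive definite state. Suppose that Hermitian operators $Z,Y$ on $A_1B'A_2$ satisfy

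$$
Z\ge J_1(\Gamma_{A_1A_2}\otimes\tau^{-1})J_1,\qquad Y\pm T_{A_2}(Z)\ge0.
$$

Then $\gamma(\mathcal M)\le\|\operatorname{Tr}_{B'}Y\|_\infty$.

*Proof.* After $A_2$ is transposed, the Choi operator of $\mathcal M^{\rm ex}$ becomes $J_1(\Gamma_{A_1A_2}\otimes F_{B_1'B_2'})J_1$. Applying (2) in an eigenbasis of $\tau$ gives $\pm F\le\tau^{-1}\otimes\tau$. So (7) holds with $\mathcal X_0=\mathcal M^{\rm ex}$ and with $\mathcal X_1,\mathcal X_2$ having Choi operators $T_{A_2}(Z)\otimes\tau$ and $Y\otimes\tau$. Condition (8) holds with $\mathcal T=\|\operatorname{Tr}_{B'}Y\|_\infty\,\tau$. ∎

## IV. Applications

In an $(n,M,\varepsilon)$ protocol, Alice holds a uniformly distributed message from a set of size $M$, and the parties start in a product state. They use a bipartite channel $\mathcal N$ a total of $n$ times. Before, between, and after these uses, they may apply local channels with arbitrary finite memories, and Bob may send classical messages to Alice. Bob must decode with average success probability $P\ge1-\varepsilon$.

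Let $C_\leftarrow(\mathcal N)$ be the capacity for these protocols, and let $\widetilde C_\leftarrow(\mathcal N)$ be the strong converse capacity. The latter is the supremum of the rates attainable with some fixed $\varepsilon<1$. This model includes both settings of [6]: a bipartite channel without feedback, and a point-to-point channel with feedback.

**Theorem 8.** Let $\mathcal N$ be a finite-dimensional bipartite channel. For every pattern $s$, every $\alpha\in(1,2]$, and every $(n,M,\varepsilon)$ protocol with $\varepsilon<1$,

$$
\frac1n\log M\le\widehat\Xi_{s,\alpha}(\mathcal N)+\frac{2\alpha}{n(\alpha-1)}\log\frac1{1-\varepsilon}.
$$

Consequently,

$$
\widetilde C_\leftarrow(\mathcal N)\le\widehat\Xi(\mathcal N)\le\widehat\Upsilon(\mathcal N),
$$

and the success probability decays exponentially at every rate above $\widehat\Xi(\mathcal N)$.

*Proof.* For a CP map $\mathcal M$, let $P(\mathcal M)$ be the expression for the success probability with each use of $\mathcal N$ replaced by $\mathcal M$. The modified protocol is a CP map $\mathcal C$ from Alice's message to Bob's guess. Propositions 2 and 3 give $\gamma_s(\mathcal C)\le\gamma_s(\mathcal M)^n$. By Proposition 4 and the Cauchy–Schwarz inequality,

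$$
P(\mathcal M)^2\le\frac{\gamma_s(\mathcal M)^n}{M}. \tag{10}
$$

Now suppose that $\gamma_s(\mathcal M)\le1$ and that (3) holds. For $\mathbf i=(i_1,\dots,i_n)$, let $a_{\mathbf i}\ge0$ be the success expression when the $j$th use is replaced by $K_{i_j}(\cdot)K_{i_j}^\dagger$. Put $r_{\mathbf i}=\prod_jr_{i_j}$. Hölder's inequality gives

$$
P(\mathcal N)=\sum_{\mathbf i}r_{\mathbf i}a_{\mathbf i}\le\Big(\sum_{\mathbf i}r_{\mathbf i}^\alpha a_{\mathbf i}\Big)^{1/\alpha}P(\mathcal M)^{1-1/\alpha}.
$$

The sum in parentheses is the success expression for the CP map $\sum_ir_i^\alpha K_i(\cdot)K_i^\dagger$. By (4), each use of that map multiplies the trace by at most $2^{(\alpha-1)\widehat D_\alpha(\mathcal N\|\mathcal M)}$. Together with (10), this yields

$$
P(\mathcal N)\le2^{-\frac{\alpha-1}{2\alpha}\left(\log M-2n\widehat D_\alpha(\mathcal N\|\mathcal M)\right)}.
$$

Optimizing over $\mathcal M$ proves the first claim.

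If $R>\widehat\Xi(\mathcal N)$, choose $s$ and $\mathcal M$ with $\gamma_s(\mathcal M)\le1$ and $2\widehat D(\mathcal N\|\mathcal M)<R$. The same strict inequality holds for $\widehat D_\alpha$ when $\alpha$ is close to one, which gives exponential decay. Proposition 6 completes the proof. ∎

## V. Examples

### A. Qubit Pauli channels

Let

$$
\mathcal P(\rho)=q_I\rho+q_X\sigma_X\rho\sigma_X+q_Y\sigma_Y\rho\sigma_Y+q_Z\sigma_Z\rho\sigma_Z.
$$

Put $v=q_X+q_Y$ and $u=1-v$. For $0<v<1$, define

$$
c_0=\frac{q_I-q_Z}{u},\qquad c_1=\frac{q_X-q_Y}{v},\qquad\kappa=1-c_0^2-c_1^2.
$$

Condition (1) says that $\kappa\ge2\sqrt{uv}$.

**Theorem 9.** If $0<v<1$ and (1) holds, then

$$
C_\leftarrow(\mathcal P)=\widetilde C_\leftarrow(\mathcal P)=\widehat\Xi(\mathcal P)=1-h_2(v).
$$

This rate is achievable without feedback.

*Proof.* Signaling in the computational basis gives a binary symmetric channel with crossover probability $v$. This proves achievability.

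For the converse, put $a=\sqrt u$ and $b=\sqrt v$. Let $\mathcal M$ be the CP map with Pauli weights $(q_I/a,\ q_X/b,\ q_Y/b,\ q_Z/a)$. Then

$$
2\widehat D(\mathcal P\|\mathcal M)=2(u\log a+v\log b)=-h_2(v).
$$

By (9) and Theorem 8, it suffices to prove that $\gamma(\mathcal M)\le2$.

Writing $\bar x=1-x$, the Choi operator of $\mathcal M$ acts as

$$
J|xx\rangle=a\big(|xx\rangle+c_0|\bar x\bar x\rangle\big),\qquad J|x\bar x\rangle=b\big(|x\bar x\rangle+c_1|\bar xx\rangle\big).
$$

Order the systems as $A_1B'A_2$ and set

$$
e_1=|000\rangle,\quad e_2=|101\rangle,\quad e_3=|110\rangle,\quad e_4=|011\rangle.
$$

A bar on a vector or an operator means that all three bits are flipped. In the identity

$$
J_1F_{A_1A_2}J_1=\sum_{x,x',y}\big(J|xy\rangle\otimes|x'\rangle\big)\big(J|x'y\rangle\otimes|x\rangle\big)^\dagger,
$$

the eight terms combine to $X+\bar X$, where

$$
X=a^2[e_1+c_0e_3]+b^2[e_2+c_1e_4]+ab\,[e_3+c_0e_1,\ e_4+c_1e_2].
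$$

Let $z=ac_1e_3-bc_0e_4$, and define

$$
Z_0=J_1\Gamma_{A_1A_2}J_1+[z]+[\bar z].
$$

Transposing $A_2$ fixes $[e_3]$ and $[e_4]$, and it maps $[e_3,e_4]$ to $[\bar e_1,\bar e_2]$. Thus $T_{A_2}(Z_0)=X'+\bar X'$, where

$$
\begin{aligned}
X'&=X+a^2c_1^2[e_3]+b^2c_0^2[e_4]-abc_0c_1[e_1,e_2]\\
&=[ae_1+c_0f]+[be_2+c_1f]+ab\kappa\,[e_3,e_4],
\end{aligned}
$$

with $f=ae_3+be_4$. The second equality follows by comparing matrix entries.

Since $\kappa\ge0$, inequality (2) gives $\pm X'\le Y'$ for

$$
Y'=[ae_1+c_0f]+[be_2+c_1f]+ab\kappa\big([e_3]+[e_4]\big).
$$

The vectors $e_1,e_2$ have $B'=0$, while $e_3,e_4$ have $B'=1$. So $\operatorname{Tr}_{B'}(Y'+\bar Y')$ is block diagonal. On the span of $|00\rangle,|11\rangle$ it equals $(a^2+b^2)I=I$. On the span of $|01\rangle,|10\rangle$ it equals

$$
(1-\kappa)(I+2ab\,\sigma_X)+2ab\kappa\,I.
$$

The largest eigenvalue of this block is $1-\kappa+2ab$, which is at most one by (1). Proposition 7, with $\tau=I/2$, $Z=2Z_0$, and $Y=2(Y'+\bar Y')$, gives $\gamma(\mathcal M)\le2$. ∎

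For all small $\epsilon>0$, condition (1) holds strictly at

$$
(q_I,q_X,q_Y,q_Z)=(1-\epsilon-2\epsilon^2,\ \epsilon^2,\ \epsilon^2,\ \epsilon).
$$

The theorem therefore covers an open set of Pauli channels that accumulates at the identity. As a numerical example, $(0.945,\,0.003,\,0.002,\,0.05)$ satisfies (1). Its feedback-assisted classical capacity is $1-h_2(0.005)\approx0.9546$, while its quantum capacity exceeds $0.66$ by the hashing bound.

We next compare with the earlier bounds. The bound of [10] is

$$
U_F(\mathcal N)=\sup_{\{p_x,\psi^x_{RA}\}}\Big[I(X;B')+\sum_xp_x\,E_F\big(\mathcal N(\psi^x_{RA})\big)\Big],
$$

where the states $\psi^x$ are pure and $E_F$ is the entanglement of formation.

**Proposition 10 (The earlier bounds are loose).** Suppose that $0<v<1$ and $\max_iq_i>1/2$, the latter being the condition that $\mathcal P$ is not entanglement breaking. Then

$$
\widehat\Upsilon(\mathcal P)>1-h_2(v),\qquad U_F(\mathcal P)>1-h_2(v).
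$$

*Proof.* Let $\beta(\mathcal M)\le1$, and let $m_i$ be the Bell-basis diagonal entries of half the Choi operator of $\mathcal M$. The sum of any two Bell projectors is a comparator test in suitable local bases. The comparator bound and local unitary invariance of $\beta$ [6, Proposition 18 and Corollary 8] give $m_i+m_j\le1/2$ for $i\ne j$. By data processing,

$$
\widehat D(\mathcal P\|\mathcal M)\ge D(q\|m)\ge u\log\frac u{m_I+m_Z}+v\log\frac v{m_X+m_Y}\ge1-h_2(v). \tag{11}
$$

Suppose that the last two inequalities are equalities. Then $m$ has total mass one, so the pair constraints force it to be uniform. Equality in the log-sum inequality then gives $q_I=q_Z$ and $q_X=q_Y$, contradicting $\max_iq_i>1/2$. The set of admissible $m$ is compact, so the gap is uniform in $\mathcal M$.

For $U_F$, use purifications of $\operatorname{diag}(1-\epsilon,\epsilon)$ and $\operatorname{diag}(\epsilon,1-\epsilon)$ with equal probabilities. Then $I(X;B')=1-h_2(v)-O(\epsilon)$. By [16], both output states have concurrence

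$$
2\sqrt{\epsilon(1-\epsilon)}\,\big(2\max_iq_i-1\big).
$$

By [17], their entanglement of formation is a positive constant times $\epsilon\log(1/\epsilon)$ to leading order. This exceeds the $O(\epsilon)$ loss for small $\epsilon$. ∎

Inequality (11) uses only the Choi states. The gap therefore remains if $\widehat D$ is replaced by the channel relative entropy or by its regularization, the divergence in the recent strong converse for channel discrimination [18]–[20].

### B. Partially coherent classical channels

Let $w=(w_{xy})$ be a nonnegative $d\times d$ matrix with positive diagonal, and let $c\in[0,1)$. Put $t_{xx}=(1-c)w_{xx}$ and $t_{xy}=w_{xy}$ for $y\ne x$. Define

$$
\mathcal N_{w,c}(\rho)=c\,K\rho K+\sum_{x,y}t_{xy}\,\langle x|\rho|x\rangle\,[y],\qquad K=\sum_x\sqrt{w_{xx}}\,[x].
$$

If $w=W$ is a stochastic matrix, this is a quantum channel that acts as the classical channel $W$ on basis states. It retains a fraction $c$ of the coherence when no transition occurs.

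**Lemma 11.** For every strictly positive probability vector $\tau$, we have $\gamma(\mathcal N_{w,c})\le\max_{x,x'}g(x,x')$, where

$$
g(x,x')=\frac{c\,w_{xx}w_{x'x'}}{\tau_{x'}}+\frac{c\,\tau_x\,w_{x'x'}\,t_{xx'}^2}{\tau_{x'}^2\,t_{xx}}+\sum_y\frac{t_{xy}t_{x'y}}{\tau_y}.
$$

Moreover, $g(x,x)=\sum_yw_{xy}^2/\tau_y$. If $\tau$ is uniform, $w_{xy}$ depends only on $y-x$ modulo $d$, and $t_{xy}\le t_{xx}$ for all $x,y$, then the maximum is attained at $x=x'$.

*Proof.* The Choi operator is $J=c[k]+\Delta$, with $k=\sum_x\sqrt{w_{xx}}\,|xx\rangle$ and $\Delta=\sum_{x,y}t_{xy}[xy]$. In Proposition 7 take $Z=J_1(\Gamma\otimes\tau^{-1})J_1$. Expanding gives

$$
T_{A_2}(Z)=c^2\sum_x\frac{w_{xx}}{\tau_x}[k_x]+c\sum_x[k_x,f_x]+\Delta_1\Delta_2\,\tau^{-1}F_{A_1A_2}.
$$

Here $\Delta_j$ acts on $A_jB'$, and

$$
k_x=k\otimes|x\rangle_{A_2},\qquad f_x=\sum_y\frac{\sqrt{w_{yy}}\,t_{xy}}{\tau_y}\,|x\rangle_{A_1}|y\rangle_{B'}|y\rangle_{A_2}.
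$$

The operator $\Delta_1\Delta_2\tau^{-1}$ is positive semi-definite and commutes with the swap. Applying (2) to the middle sum with $r=t_{xx}/\tau_x$, we may take

$$
Y=c\sum_x\frac{w_{xx}}{\tau_x}[k_x]+c\sum_x\frac{\tau_x}{t_{xx}}[f_x]+\Delta_1\Delta_2\,\tau^{-1}.
$$

Its partial trace over $B'$ is diagonal, with entries $g(x,x')$.

The formula for $g(x,x)$ follows from $c+c(1-c)+(1-c)^2=1$. Under the last hypotheses, each term of $g(x,x')$ is at most the corresponding term of $g(x,x)$. For the third term this is the Cauchy–Schwarz inequality. ∎

Let $C(W)$ be the Shannon capacity of $W$, and let $\tau$ be its capacity-achieving output distribution. We use the standard identity $\max_xD(W_x\|\tau)=C(W)$, where $W_x$ is the $x$th row [21]. It implies that $\tau$ is strictly positive when $W$ has positive diagonal.

**Theorem 12.** Let $W$ be a stochastic matrix with positive diagonal, and let $c\in[0,1)$. Suppose that one of the following holds.

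1. For all $x\ne x'$,
$$
c\sqrt{\frac{\tau_x}{\tau_{x'}}}\left(1+\frac{W_{xx'}}{(1-c)W_{xx}}\right)+\sum_y\sqrt{W_{xy}W_{x'y}}\le1.
$$
2. $W_{xy}=Q(y-x)$ for a distribution $Q$ on $\mathbb Z_d$, and $Q(e)\le(1-c)^2Q(0)$ for all $e\ne0$.

Then

$$
C_\leftarrow(\mathcal N_{W,c})=\widetilde C_\leftarrow(\mathcal N_{W,c})=C(W).
$$

This rate is achievable without feedback, and the success probability decays exponentially at higher rates.

*Proof.* Basis states achieve $C(W)$.

For the converse, let $w_{xy}=\sqrt{W_{xy}\tau_y}$, so that $g(x,x)=1$. In the first case, substitution shows that $g(x,x')$ is at most the left side of the assumed inequality. In the second case $\tau$ is uniform and the last part of Lemma 11 applies. Either way,

$$
\gamma(\mathcal N_{w,c})\le1. \tag{12}
$$

The channel $\mathcal N_{W,c}$ has Kraus operators $\sqrt c\,K$ and $\sqrt{t_{xy}}\,|y\rangle\langle x|$, formed from $W$. For complex $z$, multiply each nonzero $(y,x)$ entry of these operators by $(\tau_y/W_{xy})^{z/4}$. If $\zeta=\operatorname{Re}z$, the resulting CP map is $\mathcal N_{w^\zeta,c}$ followed by a diagonal unitary, where

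$$
w^\zeta_{xy}=W_{xy}\,(\tau_y/W_{xy})^{\zeta/2}
$$

on the support of $W$, and $w^\zeta_{xy}=0$ elsewhere.

Fix a protocol and substitute this map for every channel use. The success expression equals $\|\xi(z)\|^2$, where $\xi(z)$ lists the amplitudes of correct decoding over all messages and all Kraus indices. The function $\xi$ is entire and bounded on vertical strips.

On the line $\operatorname{Re}z=1$, absorb the unitary into Bob's operations. Then (10) and (12) give $\|\xi(z)\|^2\le M^{-1/2}$.

On the line $\operatorname{Re}z=-2\theta$, with $\theta>0$, each use multiplies the trace by at most

$$
\max_x\sum_yW_{xy}^{1+\theta}\tau_y^{-\theta}=:2^{\theta C_\theta}.
$$

The three-lines theorem at $z=0$ now gives

$$
P\le2^{-\frac{\theta}{1+2\theta}(\log M-nC_\theta)}.
$$

Finally, $C_\theta\to\max_xD(W_x\|\tau)=C(W)$ as $\theta\downarrow0$. ∎

As $W$ tends to the identity matrix, $H(\tau)\ge C(W)\to\log d$, so $\tau$ tends to the uniform distribution. The left side of the first condition then tends to $c<1$. Hence, for every fixed $c<1$, the theorem covers *all* $W$ sufficiently close to the identity.

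In particular, it covers any fixed nonzero dephasing combined with sufficiently weak amplitude damping. The feedback-assisted capacity is then that of the classical Z-channel.

### C. Depolarizing channel

Let $\mathcal D_p(\rho)=(1-p)\rho+p\,I/d$, with $0<p\le1$. This channel has the form $\mathcal N_{W,c}$ with $t_{xy}=p/d$ for all $x,y$. Lemma 11 gives

$$
\gamma(\mathcal D_p)\le1+(d-1)(1-p)^2.
$$

Put $\nu=1-d^{-2}$, and let $D_{\rm bin}$ be the binary relative entropy. Taking $\mathcal M=\mathcal D_{p'}$ in (9) and applying Theorem 8, we obtain

$$
\widetilde C_\leftarrow(\mathcal D_p)\le\inf_{0<p'\le1}\Big\{2D_{\rm bin}(\nu p\,\|\,\nu p')+\log\big(1+(d-1)(1-p')^2\big)\Big\}.
$$

For a qubit, the choice $p'=3p$ gives, as $p\to0$,

$$
\widetilde C_\leftarrow(\mathcal D_p)\le1-\tfrac32\,p\log3+O(p^2).
$$

For comparison, the constraints $m_I+m_j\le1/2$ from the proof of Proposition 10, averaged over $j\in\{X,Y,Z\}$, give $\widehat\Upsilon(\mathcal D_p)\ge1-\frac34p\log3$. A maximally entangled input and the formula of [17] give $U_F(\mathcal D_p)\ge1-\frac32p\log e+O(p^2)$. Since $3>e$, the new strong converse rate lies below both earlier bounds for all sufficiently small $p>0$. It does not match the unassisted capacity [22].

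A little extra dephasing closes the gap. Let $p<1$, and follow $\mathcal D_p$ by complete dephasing with probability $\mu\le1$, where

$$
\mu\ge\sqrt{\frac{p}{d(1-p)}}.
$$

The combined channel has $t_{xx}=\mu(1-p)+p/d$, and

$$
t_{xx}\ge\sqrt{(1-p)p/d}+p/d\ge\sqrt{(1-p+p/d)\,p/d}.
$$

This is the second condition of Theorem 12. The feedback-assisted capacity of the combined channel therefore equals the unassisted capacity of $\mathcal D_p$, and the strong converse holds.

## VI. Conclusion

We obtained a strong converse bound for finite-dimensional bipartite channels with classical feedback that is never weaker than the bound of [6]. Its main ingredient is that two copies of the sender can share one classical feedback record. The method gives exact capacities for biased Pauli channels and for partially dephased classical channels, under the conditions of Theorems 9 and 12. These include channels arbitrarily close to the noiseless one.

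Several questions remain. We have not shown that $\widehat\Xi\le U_F$ in general, so the two bounds should be used together. Near the identity, condition (1) requires the bit-flip probability to be at most of the order of the square of the phase-flip probability. It would be interesting to know whether more than two copies can weaken this requirement. The question raised in [6], whether feedback increases the capacity of the depolarizing channel itself, is not settled here.

## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[2] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.*, vol. 103, 120503, 2009.

[3] G. Bowen and R. Nagarajan, "On feedback and the classical capacity of a noisy quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] D. Ding and M. M. Wilde, "Strong converse for the feedback-assisted classical capacity of entanglement-breaking channels," *Probl. Inf. Transm.*, vol. 54, 2018.

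[5] D. Ding, Y. Quek, P. W. Shor, and M. M. Wilde, "Entropy bound for the classical capacity of a quantum channel assisted by classical feedback," arXiv:1902.02490.

[6] D. Ding, S. Khatri, Y. Quek, P. W. Shor, X. Wang, and M. M. Wilde, "Bounding the forward classical capacity of bipartite quantum channels," arXiv:2010.01058.

[7] X. Wang, W. Xie, and R. Duan, "Semidefinite programming strong converse bounds for classical capacity," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] X. Wang, K. Fang, and M. Tomamichel, "On converse bounds for classical communication over quantum channels," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] K. Fang and H. Fawzi, "Geometric Rényi divergence and its applications in quantum channel capacities," *Commun. Math. Phys.*, vol. 384, 2021.

[10] M. M. Wilde, "Entanglement-of-formation potentials for feedback-assisted classical communication and randomness distillation," arXiv:2610.04831.

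[11] A. Winter and D. Yang, "Potential capacities of quantum channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] G. G. Amosov and A. S. Holevo, "On the multiplicativity conjecture for quantum channels," *Theory Probab. Appl.*, vol. 47, 2002.

[13] M. Fukuda and I. Nechita, "Additivity rates and PPT property for random quantum channels," *Ann. Math. Blaise Pascal*, vol. 22, 2015.

[14] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.*, vol. 54, 122202, 2013.

[16] T. Konrad, F. de Melo, M. Tiersch, C. Kasztelan, A. Aragão, and A. Buchleitner, "Evolution equation for quantum entanglement," *Nature Phys.*, vol. 4, 2008.

[17] W. K. Wootters, "Entanglement of formation of an arbitrary state of two qubits," *Phys. Rev. Lett.*, vol. 80, 2245, 1998.

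[18] M. Gao, Z. Ji, and C. Liu, "Quantum channel Stein's lemma with an exponential strong converse," arXiv:2609.27196.

[19] J. Wang and Y. Yang, "Continuity of regularized channel Rényi divergences," arXiv:2609.28635.

[20] L. Schmitt and D. Sutter, "The regularized channel Rényi divergence is continuous," arXiv:2609.29885.

[21] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968, Theorem 4.5.1.

[22] C. King, "The capacity of the quantum depolarizing channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.
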